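# A SHORT PROOF OF THE FINITE-JUMP RKHS OBSTRUCTION FOR NEURAL ACTIVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A neuron can serve as an inducing feature of a Gaussian process only if it lies in the reproducing kernel Hilbert space (RKHS) of the prior. Anonymous (2027) proved that, for Gaussian inputs, a trace-class RKHS misses almost every neuron when the first derivative jump of the activation has order $s$ and the dimension is $d\ge 2s+1$. We prove this theorem in about a page, including the endpoint $d=2s+1$, using Plancherel's theorem and Fatou's lemma. After integrating over parallel hyperplanes and differentiating $s$ times, all functions in the RKHS have their jumps in one null set, whereas the jump of a neuron moves with its bias. The proof needs only $s$ one-sided derivatives of the activation, in place of more than $d/2$. We also shorten the proofs of the other two obstructions in the same paper, which concern membership in the NNGP RKHS and superpolynomial RKHS cost.

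## 1 INTRODUCTION

The posterior mean of a sparse variational Gaussian process (GP) is a weighted sum of finitely many features. Sun et al. (2020) and Dutordoir et al. (2021) proposed choosing these features to be neurons, so that the mean becomes a neural network. Anonymous (2027), which we call the source paper, identified several obstacles to doing this exactly.

We take its main theorem to be the finite-jump obstruction (its Theorem 4), which holds for every trace-class prior and has the longest proof. It implies, for example, that in dimension at least three no such prior admits a positive-measure family of ReLU neurons. The original proof shows that the neuron synthesis operator fails to be trace class on every parameter set of positive measure.

Our approach starts from the prior. We find a regularity property shared by all functions in its RKHS, and then check that a typical neuron lacks it. No parameter subsets or synthesis operators appear. We also treat the source paper's two other obstructions, so that all three are proved here at full strength.

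- **Derivative jumps (main result).** Theorem 1 contains the source paper's Theorem 4. One elementary lemma on the real line and one Plancherel identity replace its Lemmas 9–13.
- **NNGP membership.** Theorem 2 contains its Theorem 1. A product test function replaces the angular cut-offs and their derivative estimates.
- **High-dimensional cost.** Theorem 3 contains its Theorem 5. Testing against the whole Hermite tail removes the need for spherical harmonics and for analyticity in the bias.

The three proofs are independent, and none invokes a result of the source paper.

## 2 BACKGROUND AND RELATED WORK

We recall the membership problem, describe the existing proof, and identify the origins of the tools we use.

### 2.1 Inducing Features and the Spectral Argument

For a centred GP $f$, the cross-covariances $x\mapsto\operatorname{Cov}(U,f(x))$ of finite-variance linear functionals $U$ are exactly the elements of its RKHS (van der Vaart & van Zanten, 2008). The question is therefore whether that space contains the neurons
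$$\sigma_\theta(x)=\sigma(w^\top x+b),\qquad \theta=(w,b)\in\mathbb R^d\times\mathbb R .$$

Anonymous (2027) uses the Schatten–Hölder inequality to reduce almost-everywhere non-membership to the divergence of a trace on each positive-measure parameter set. The proof then localises at a density point of the set, merges neurons with a common jump hyperplane, and removes a smooth remainder by a Sobolev criterion for trace-class kernels. Finally, it constructs Fourier integral operators and computes the asymptotics of their trace pairings with what remains. This is the only earlier proof of the theorem that we know. We share with it the idea of examining frequencies normal to the jump hyperplane.

### 2.2 Radon Transforms and Averaging

The Radon transform gains $(d-1)/2$ derivatives in $L^2$ (Natterer, 1986). Deducing regularity in almost every direction from Plancherel's theorem in polar coordinates is a classical method, used by Kaufman (1968) and Falconer (1980). Ongie et al. (2020) applied the Radon transform to ReLU networks, and Mao et al. (2024) used the same Plancherel computation to embed Sobolev spaces into ReLU$^k$ variation spaces.

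Our one-dimensional lemma is a weak form of Lebesgue differentiation for $\ell^2$-valued functions. It is close in spirit to Brislawn's (1988) use of averaging to study trace-class kernels. Both ingredients are standard, and our contribution is to combine them.

### 2.3 Lower Bounds for Kernel Methods

Siegel & Xu (2021) and Wu & Long (2022) bound the widths of ReLU$^k$ dictionaries, and Zhang et al. (2023) estimate the spectrum of the ReLU Gram operator through the Radon transform. Schölpple & Steinwart (2023) show that classical function spaces embed in an RKHS with bounded kernel only if their smoothness grows in proportion to dimension. These results concern whole dictionaries or function spaces. Theorem 1 must exclude every subfamily of positive measure.

Near-orthogonality is a familiar source of lower bounds for linear and kernel methods (Barron, 1993; Yehudai & Shamir, 2019; Kamath et al., 2020). Damian et al. (2022) use it for Hermite ridge functions, and the Hermite tail of a neuron appears in Ghorbani et al. (2021). Our proof of Theorem 3 combines these ideas with the Cauchy–Schwarz and Markov steps of the source paper.

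## 3 RKHS MEMBERSHIP OF NEURONS

### 3.1 Trace-Class Priors

Let $\nu$ be a probability measure on $\mathbb R^d$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\nu$ for the inner product and norm of the real space $L^2(\nu)$. Let $T$ be a positive trace-class operator on this space, with orthonormal eigenbasis $(e_j)$ and eigenvalues $\lambda_j\ge0$. With $f_j=\sqrt{\lambda_j}\,e_j$, its RKHS is
$$\mathcal H_T=\operatorname{Ran}(T^{1/2})=\Big\{\sum_j a_jf_j: a\in\ell^2\Big\},\qquad\text{where}\quad \sum_j\|f_j\|_\nu^2=\operatorname{tr}(T)<\infty. \tag{1}$$
The norm is given by $\|f\|_{\mathcal H_T}^2=\sum_j\langle f,e_j\rangle^2/\lambda_j$. We set $0/0=0$ and $c/0=\infty$ for $c>0$, so that the norm is finite exactly on $\mathcal H_T$.

Throughout, $\sigma$ is a Borel function of polynomial growth, meaning that $|\sigma(t)|\le C(1+|t|)^m$ for some $C,m\ge0$. For Gaussian $\nu$, every neuron then lies in $L^2(\nu)$, and each map $\theta\mapsto\langle\sigma_\theta,e_j\rangle$ is Borel by Fubini's theorem. Hence the function $\theta\mapsto\|\sigma_\theta\|_{\mathcal H_T}$ and the set $\{\theta:\sigma_\theta\in\mathcal H_T\}$ are Borel.

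### 3.2 Activations with a Derivative Jump

**Theorem 1** (Finite-jump obstruction). *Let $\nu$ be a non-degenerate Gaussian measure on $\mathbb R^d$ and let $s\ge0$ be an integer. Suppose that $\sigma$ is $C^s$ on a punctured neighbourhood of $t_0\in\mathbb R$, that $\sigma,\dots,\sigma^{(s)}$ have finite one-sided limits at $t_0$, and that*
$$\sigma^{(k)}(t_0+)=\sigma^{(k)}(t_0-)\quad(k<s),\qquad \Delta:=\sigma^{(s)}(t_0+)-\sigma^{(s)}(t_0-)\ne0 .$$
*If $d\ge2s+1$, then for every positive trace-class $T$ on $L^2(\nu)$, the set $\{\theta:\sigma_\theta\in\mathcal H_T\}$ is Lebesgue-null in $\mathbb R^{d+1}$. In particular, it has probability zero under every non-degenerate Gaussian parameter law.*

The proof is in Appendix A. The source paper assumes one-sided $C^N$ extensions with $N\ge s$ and $N>d/2$, which implies our regularity hypothesis. Our proof also shows that the exceptional neurons have their jump hyperplanes in a null set determined by $\nu$, $T$ and $s$ alone. The same set works for all activations with jump order $s$ and all weight norms.

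### 3.3 The NNGP Kernel

Given a parameter law $\pi$, the single-layer neural-network GP (NNGP) kernel is $K_\sigma(x,x')=\int\sigma_\theta(x)\sigma_\theta(x')\,\pi(d\theta)$. For this kernel, membership can be decided for each individual neuron.

**Theorem 2** (NNGP membership). *Let $d\ge2$ and let $\sigma$ be continuous. Suppose that $\pi$ has finite moments of all orders and that its $w$-marginal has a Lebesgue density. For every $\theta_0=(w_0,b_0)\in\operatorname{supp}\pi$ with $w_0\neq0$,*
$$\sigma_{\theta_0}\in\mathcal H_{K_\sigma}\iff\sigma\text{ is a polynomial}.$$

This covers the source paper's non-degenerate Gaussian weights with independent Gaussian or uniform biases. The proof is in Appendix B.

## 4 RKHS COST IN HIGH DIMENSION

When a neuron is admissible, its norm determines the variational penalty for using it. Following the source paper, we measure this by the scale-invariant cost $C_T(\theta)=\operatorname{tr}(T)\|\sigma_\theta\|^2_{\mathcal H_T}$.

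**Theorem 3** (Superpolynomial cost). *Let $\sigma$ be continuous and non-polynomial, let $\nu_d=\mathcal N(0,I_d)$, and fix $r_*>0$. Under $\pi_d$, let $w\sim\mathcal N(0,r_*^2I_d/d)$, and let $b$ be independent of $w$ with any law not depending on $d$. Then, for all $p,M>0$,*
$$\sup_T\ \pi_d\{\theta:C_T(\theta)\le Md^p\}\longrightarrow0\qquad(d\to\infty),$$
*where the supremum is over non-zero positive trace-class operators on $L^2(\nu_d)$.*

The proof is in Appendix C. The source paper states this for smooth activations and Gaussian or uniform biases. Its consequences for random networks and the evidence lower bound (its Proposition 7 and Theorem 8) use only the statement, so their derivations carry over unchanged.

## 5 CONCLUSION

The threshold $d\ge2s+1$ has a direct explanation. Integration over hyperplanes supplies $(d-1)/2$ derivatives, and $s$ of them are needed to expose the jump of a neuron. Finite trace then confines the exposed jumps to a null set of locations, which a continuously distributed bias avoids.

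### AI use statement

This paper, including its proofs, was written by an AI system. It has not been refereed or formally verified.

## A THE FINITE-JUMP OBSTRUCTION

### Proof overview

Lemma 4 confines the jumps of all $\ell^2$-combinations of a square-summable family in $L^2(\mathbb R)$ to one null set. In almost every direction, the $s$-th derivatives of the Radon transforms of the $f_j$ form such a family. The same operation turns a neuron into a function with a jump at $(t_0-b)/\|w\|$, which lies in that null set only for a null set of biases.

### A.1 Jumps on the Real Line

We say that $g\in L^2(\mathbb R)$ *jumps at* $t$ if it has a representative whose one-sided limits at $t$ are finite and different.

**Lemma 4** (A common null set of jumps). *If $\sum_j\|g_j\|^2_{L^2(\mathbb R)}<\infty$, then there is a null set $Z\subset\mathbb R$ such that no function $g=\sum_ja_jg_j$ with $a\in\ell^2$ jumps at a point outside $Z$.*

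*Proof.* Put
$$D_n(t)=\sum_j\int_0^1|g_j(t+y/n)-g_j(t-y/n)|^2\,dy .$$
By Tonelli's theorem,
$$\int_{\mathbb R}D_n(t)\,dt=\sum_j\int_0^1\|g_j(\cdot+2y/n)-g_j\|_{L^2}^2\,dy .$$
Each integrand on the right is at most $4\|g_j\|_{L^2}^2$, and it tends to zero because translation is continuous in $L^2$. Dominated convergence gives $\int D_n\to0$. By Fatou's lemma, $\liminf_nD_n(t)=0$ outside a null set $Z$.

Since $\sum_j|g_j|^2<\infty$ almost everywhere, the series $\sum_ja_jg_j$ converges to $g$ almost everywhere as well as in $L^2$. Cauchy–Schwarz therefore gives, for every $t$,
$$\int_0^1|g(t+y/n)-g(t-y/n)|^2\,dy\le\|a\|_{\ell^2}^2\,D_n(t).$$
If $g$ jumps at $t$, the left side tends to $|g(t+)-g(t-)|^2>0$, so $t\in Z$. □

### A.2 Proof of Theorem 1

Let $\rho$ be the density of $\nu$. For $f\in L^2(\nu)$ we have $\|f\rho\|_{L^1}\le\|f\|_\nu$ and $\|f\rho\|_{L^2}^2\le\|\rho\|_\infty\|f\|_\nu^2$. For a unit vector $u$, define
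$$R_uf(t)=\int_{u^\perp}(f\rho)(tu+y)\,dy .$$
When $d=1$, this means $(f\rho)(tu)$, and $\mathbb S^0$ carries counting measure. With the convention $\widehat g(\xi)=\int g(x)e^{-i\xi^\top x}dx$, Fubini's theorem gives
$$\|R_uf\|_{L^1(\mathbb R)}\le\|f\|_\nu,\qquad \widehat{R_uf}(\tau)=\widehat{f\rho}(\tau u). \tag{2}$$

**1. Gain $s$ derivatives in almost every direction.** Take the $f_j$ from (1). By (2), polar coordinates and Plancherel's theorem,
$$\int_{\mathbb S^{d-1}}\sum_j\int_{\mathbb R}|\tau|^{d-1}\,|\widehat{R_uf_j}(\tau)|^2\,d\tau\,du=2\sum_j\|\widehat{f_j\rho}\|_{L^2}^2\le c_d\|\rho\|_\infty\operatorname{tr}(T)<\infty,$$
where $c_d$ depends only on $d$. The sum inside the integral is thus finite for almost every $u$. Fix such a $u$.

For $|\tau|\ge1$, the hypothesis $d\ge2s+1$ gives $|\tau|^{2s}\le|\tau|^{d-1}$. For $|\tau|\le1$, we use $|\widehat{R_uf_j}(\tau)|\le\|f_j\|_\nu$, which follows from (2). Hence
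$$\sum_j\int_{\mathbb R}|\tau|^{2s}\,|\widehat{R_uf_j}(\tau)|^2\,d\tau<\infty .$$
Equivalently, the distributional derivatives $g_j=\partial^sR_uf_j$ lie in $L^2(\mathbb R)$ and satisfy $\sum_j\|g_j\|_{L^2}^2<\infty$. Let $Z_u$ be the null set that Lemma 4 assigns to them.

If $f=\sum_ja_jf_j\in\mathcal H_T$, then $R_uf=\sum_ja_jR_uf_j$ in $L^1$ by (2). Differentiating in the sense of distributions gives $\partial^sR_uf=\sum_ja_jg_j$, and this series converges in $L^2$. Therefore
$$f\in\mathcal H_T\quad\Longrightarrow\quad\partial^sR_uf\text{ lies in }L^2(\mathbb R)\text{ and has no jump outside }Z_u. \tag{3}$$

**2. Locate the jump of a neuron.** Let $\theta=(ru,b)$ with $r>0$. The neuron is constant on each hyperplane $u^\top x=t$, so
$$R_u\sigma_\theta(t)=\sigma(rt+b)\,\rho_u(t),$$
where $\rho_u=R_u1$ is a one-dimensional Gaussian density, and hence is smooth and positive. This product is $C^s$ on a punctured neighbourhood of $t_*=(t_0-b)/r$, where its classical and distributional $s$-th derivatives consequently agree. By the Leibniz rule, the one-sided limits of that derivative at $t_*$ are finite and differ by
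$$r^s\,\Delta\,\rho_u(t_*)\ne0 .$$
If $\sigma_\theta\in\mathcal H_T$, then (3) forces $t_*\in Z_u$, that is, $b\in t_0-rZ_u$.

Thus, for almost every $w$, the set $\{b:\sigma_{(w,b)}\in\mathcal H_T\}$ is null. The set $\{\theta:\sigma_\theta\in\mathcal H_T\}$ is Borel by Section 3.1, so it is null by Tonelli's theorem. □

## B MEMBERSHIP IN THE NNGP RKHS

### Proof overview

As in the source paper, the polynomial case is finite-dimensional linear algebra, and the other case isolates the frequency line of the target neuron. We do this on a two-dimensional plane with a product test function. Polynomial growth then supplies the required uniform bound directly.

We use two standard facts. First, $\mathcal H_{K_\sigma}$ consists exactly of the functions $x\mapsto\int\psi(\theta)\sigma_\theta(x)\,\pi(d\theta)$ with $\psi\in L^2(\pi)$ (Steinwart & Christmann, 2008, Theorem 4.21). Second, a distribution supported at the origin is a finite combination of derivatives of the Dirac mass (Hörmander, 1983, Theorem 2.3.4), so its inverse Fourier transform is a polynomial.

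### B.1 Proof of Theorem 2

**1. Polynomial activations.** In this case $\mathcal H_{K_\sigma}$ and all neurons lie in the finite-dimensional space of polynomials of degree at most $\deg\sigma$. Let $\ell$ be a linear functional on this space that annihilates $\mathcal H_{K_\sigma}$. The function $\psi(\theta)=\ell(\sigma_\theta)$ is a polynomial in $\theta$, and
$$\int\psi^2\,d\pi=\ell\Big(\int\psi(\theta)\sigma_\theta\,\pi(d\theta)\Big)=0 .$$
So $\psi$ vanishes on $\operatorname{supp}\pi$, and $\ell(\sigma_{\theta_0})=0$. As this holds for every such $\ell$, we have $\sigma_{\theta_0}\in\mathcal H_{K_\sigma}$.

**2. Choose a product test.** Now let $\sigma$ be non-polynomial. The Fourier transform of $\sigma(\cdot+b_0)$ is not supported at the origin. Hence there are $\delta>0$ and a complex Schwartz function $\varphi$ with
$$\widehat\varphi=0\text{ on }[-\delta,\delta],\qquad\int\sigma(y+b_0)\varphi(y)\,dy=1 .$$
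Choose a Schwartz function $\eta$ with $\int\eta=1$ and $\operatorname{supp}\widehat\eta\subset[-\delta,\delta]$, and put
$$I(\alpha,\beta,b)=\iint\sigma(\alpha y+\beta z+b)\,\varphi(y)\eta(z)\,dy\,dz .$$
If $|\beta|>|\alpha|$, replacing $z$ by the variable $t=\alpha y+\beta z$ gives $I=\int\sigma(t+b)k(t)\,dt$, where $k\in L^1$ and $\widehat k(\tau)=\widehat\varphi(\alpha\tau)\widehat\eta(\beta\tau)$. The first factor vanishes when $|\alpha\tau|\le\delta$, and the second vanishes otherwise. So $k=0$ and $I=0$.

If $|\beta|\le|\alpha|$, then $1+|\alpha y+\beta z+b|\le(1+|\alpha|+|b|)(1+|y|+|z|)$. The two cases together give
$$|I(\alpha,\beta,b)|\le C'(1+|\alpha|+|b|)^m\,\mathbf 1_{\{|\beta|\le|\alpha|\}}. \tag{4}$$

**3. Stretch the test along the ridge.** Suppose that $\sigma_{\theta_0}(x)=\int\psi(\theta)\sigma_\theta(x)\,\pi(d\theta)$ for all $x$, with $\psi\in L^2(\pi)$. Since $d\geq 2$, we can choose $e$ and $v\neq0$ with $w_0^\top e=1$ and $w_0^\top v=0$. For $L>0$, evaluate at $x=ye+Lzv$ and integrate against $\varphi(y)\eta(z)$. Fubini's theorem applies because $|\psi(\theta)|(1+\|\theta\|)^m$ is $\pi$-integrable, and it yields
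$$1=\int\psi(\theta)\,I(w^\top e,\,Lw^\top v,\,b)\,\pi(d\theta).$$
By (4), the integrand has an integrable majorant independent of $L$. It vanishes for large $L$ whenever $w^\top v\ne0$, which holds almost surely. Letting $L\to\infty$ gives $1=0$, a contradiction. □

## C SUPERPOLYNOMIAL COST

### Proof overview

We test each neuron against its own normalised Hermite tail. Unlike a single Hermite coefficient, the tail is non-zero for every bias. Tails in independent directions are nearly orthogonal, so a prior of unit trace gives a typical tail very little variance. Cauchy–Schwarz converts this into a large cost.

Let $(h_k)$ be the orthonormal Hermite basis of $L^2(\gamma)$, where $\gamma=\mathcal N(0,1)$. For unit vectors $u,u'$,
$$\langle h_k(u^\top\cdot),h_l(u'^\top\cdot)\rangle=\mathbf 1_{\{k=l\}}(u^\top u')^k. \tag{5}$$
This standard identity follows by comparing coefficients in $\mathbb E\big[e^{\alpha u^\top X-\alpha^2/2}e^{\beta u'^\top X-\beta^2/2}\big]=e^{\alpha\beta u^\top u'}$, where $X\sim\nu_d$.

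### C.1 Proof of Theorem 3

By scale invariance, assume that $\operatorname{tr}(T)=1$. Fix an integer $n>2p$. Write $w=ru$, where $r>0$ almost surely and $u$ is uniform on the sphere.

**1. Normalise the tail.** Expand $\sigma(rt+b)=\sum_kc_k(r,b)h_k(t)$ in $L^2(\gamma)$, and set
$$\kappa(r,b)=\Big(\sum_{k\ge n}c_k(r,b)^2\Big)^{1/2},\qquad\phi_\theta(x)=\sum_{k\ge n}\frac{c_k(r,b)}{\kappa(r,b)}\,h_k(u^\top x).$$
Here $\kappa(r,b)$ is the $L^2(\gamma)$-distance from $\sigma(r\,\cdot+b)$ to the polynomials of degree below $n$. It is positive for all $r>0$ and all $b$, because $\sigma$ is continuous and non-polynomial. It is continuous in $(r,b)$ by dominated convergence. By (5) and Cauchy–Schwarz,
$$\langle\sigma_\theta,\phi_\theta\rangle=\kappa(r,b),\qquad|\langle\phi_\theta,\phi_{\theta'}\rangle|\le|u^\top u'|^n .$$

**2. Bound its average variance.** Let $Q=\mathbb E[\phi_\theta\otimes\phi_\theta]$, let $\theta'$ be an independent copy of $\theta$, and let $X\sim\nu_d$. Then
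$$\|Q\|_{\rm op}^2\le\operatorname{tr}(Q^2)=\mathbb E\langle\phi_\theta,\phi_{\theta'}\rangle^2\le\mathbb E(u^\top u')^{2n}=\frac{\mathbb EX_1^{2n}}{\mathbb E\|X\|^{2n}}\le\Big(\frac{2n}{d}\Big)^n .$$
The last equality uses the independence of the length and direction of $X$. The last inequality uses $\mathbb EX_1^{2n}=(2n-1)!!$ and Jensen's inequality. Hence
$$\mathbb E\langle T\phi_\theta,\phi_\theta\rangle=\operatorname{tr}(TQ)\le(2n/d)^{n/2}.$$

**3. Convert variance into cost.** If $\sigma_\theta\in\mathcal H_T$, Cauchy–Schwarz in the eigenbasis of $T$ gives
$$\kappa(r,b)^2=\langle\sigma_\theta,\phi_\theta\rangle^2\le C_T(\theta)\,\langle T\phi_\theta,\phi_\theta\rangle .$$
For every $\varepsilon>0$, Markov's inequality therefore yields
$$\pi_d\{C_T\le Md^p\}\le\pi_d\{\kappa(r,b)\le\varepsilon\}+\frac{Md^p}{\varepsilon^2}\Big(\frac{2n}{d}\Big)^{n/2}.$$
The right side does not depend on $T$, and its second term tends to zero because $n>2p$. By the law of large numbers, $(r,b)$ converges in distribution to $(r_*,b)$. The first term thus has limit superior at most $\mathbb P\{\kappa(r_*,b)\le\varepsilon\}$. Since $\kappa(r_*,b)>0$ for every $b$, this probability tends to zero as $\varepsilon\downarrow0$. □
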